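# Two-Sided Bounds on the Size of Abductive Explanations for Scoring Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** An abductive explanation of an election is a minimal set of ballot entries that forces a given candidate to be a winner. Contet, Grandi and Mengin proved that, under the Borda rule with $n$ voters and $m$ candidates, every explanation has at least $n-\lfloor n/m\rfloor$ entries, and that some profiles attain this value. We determine the corresponding minimum for every scoring rule, and we bound the smallest explanation of every individual profile from both sides. Our main result is that, if the winner's mean score is at least the mean of the $t+1$ largest weights, where $1\le t<m$, then some explanation uses at most $t$ entries of each ballot. This is exactly optimal when the weights are strictly decreasing, $t\le m-2$, and $t+1$ divides $n$. For Borda, the winner's score determines the smallest size within a factor of 3, and we find the exact limiting range of the normalised size, given the normalised score, as $m\to\infty$.

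## 1 Introduction

A voter who doubts the outcome of an election can be shown a part of the ballots that already settles it. Contet, Grandi and Mengin [1] formalised this idea for scoring rules. They write a profile as a matrix with one row per voter and one column per position. An *abductive explanation* (AXp) is a minimal set of entries such that the winner remains a winner however the other entries are filled in.

The usefulness of an explanation depends on its size. The main theorem of [1] states that every AXp for the Borda rule has at least $n-\lfloor n/m\rfloor$ entries. Equality is attained when that many voters rank the winner first. The theorem thus describes the most favourable profiles of one rule. For a general profile it leaves the smallest size anywhere between about $n$ and about $nm$, and [1] explores this range by simulation. We show that the winner's score gives strong bounds in both directions.

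**Our contribution.** Let $s$ be the size of a smallest AXp. In Section 3 we prove, for every scoring rule and $1\le t<m$, that $s\le nt$ whenever the winner's mean score is at least the mean of the $t+1$ largest weights. The proof is a greedy algorithm that uses at most $t$ entries per ballot. Equality holds on some profile if the weights are strictly decreasing, $t\le m-2$, and $t+1$ divides $n$.

In Section 4 we extend the theorem of [1] to all scoring rules, with the exact minimum for all $n$ and $m$. We then prove a lower bound that depends on the winner's mean score. For each attainable mean score, it is tight within $2+o(1)$ entries per ballot along a suitable sequence of growing electorates.

Section 5 treats the Borda rule. If the winner's mean position is $\lambda+1$, then
$$
\max\Big\{n-\Big\lfloor \frac nm\Big\rfloor,\ \ n\lambda,\ \ n\big(m-2-\sqrt{m(m-1-2\lambda)}\big)\Big\}\ \le\ s\ \le\ n\max\{1,\lceil 2\lambda\rceil\}.
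$$
The two sides differ by a factor of at most 3. As $m\to\infty$, they describe exactly the possible limits of $(\lambda/m,\ s/(nm))$. They also show that almost all profiles need $(1-o(1))nm$ entries when $m\to\infty$ and $n/\log m\to\infty$. Finally, for $m\ge3$ and even $n$, we prove that the largest possible value of $s$ is $n(m-\frac32)$.

**Related work.** The model, the necessary-winner test for rank matrices, and the idea of summing that test over all rivals come from [1]. Necessary winners were introduced by Konczak and Lang [6]. Contet, Grandi and Mengin later studied explanations made of pairwise comparisons, for winners [2] and for losers [3]. In [2] they express the smallest size for Borda through the winner's score and its worst pairwise result. Those formulas concern weighted tournaments and do not count entries of rank matrices.

The closest bounds we know are due to Shah and Yu [7], who study elicitation in which only prefixes of ballots can be revealed. For prefix certificates of the Borda winner set they prove the lower bound $\max\{n(m-1)/m,\ n\lambda\}$. Our term $n\lambda$ extends this to arbitrary sets of entries. They also show that reading all ballots to depth $2g$ leaves at most $2g-1$ candidates who can reach mean position $g$. Revealing these candidates everywhere would give an explanation with $4\lambda+O(1)$ entries per ballot, so the order of magnitude for Borda is implicit in their argument. Our upper bound uses a different argument, has the optimal constant, and holds for every scoring rule.

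Our explanations combine prefixes with isolated entries. This is the pattern of sorted and random accesses used by Fagin, Lotem and Naor [4] to aggregate ranked lists.

## 2 Preliminaries

This section recalls the framework of [1] and fixes our notation.

### 2.1 Elections and scoring rules

There are $n\ge1$ voters and $m\ge2$ candidates. A profile is a *rank matrix* $\mathcal R$, whose $i$-th row $\mathcal R_i$, called a ballot, lists the candidates from best to worst.

A *scoring rule* has weights $\alpha_1\ge\dots\ge\alpha_m$ with $\alpha_1>\alpha_m$. The candidate $c$ in position $j$ of ballot $i$ receives $\sigma_{\mathcal R_i}(c)=\alpha_j$ points. The winners are the candidates that maximise $\sigma_{\mathcal R}(c)=\sum_i\sigma_{\mathcal R_i}(c)$. The Borda rule has $\alpha_j=m-j$.

Throughout, $w$ is a winner and all other candidates, tied with $w$ or not, are *rivals*. We write
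$$
\mu=\frac{\sigma_{\mathcal R}(w)}n,\qquad A_j=\frac{\alpha_1+\dots+\alpha_j}{j}.
$$
The scores sum to $nmA_m$, so $\mu\ge A_m$.

### 2.2 Formal explanations for elections

A *partial rank matrix* $\mathcal X\subseteq\mathcal R$ is obtained by erasing entries of $\mathcal R$. On each ballot, the erased positions and candidates are *free* and the others are *locked*. The size $|\mathcal X|$ is the number of locked entries. A *completion* assigns, on each ballot, the free candidates bijectively to the free positions.

**Definition 1.** A partial rank matrix $\mathcal X\subseteq \mathcal R$ is a *weak AXp* for $w$ if $w$ is a *necessary winner* of $\mathcal X$, that is, a winner of every completion. An *AXp* is an inclusion-minimal weak AXp. We denote the smallest size of an AXp by $s(\mathcal R,w)$.

Every weak AXp contains an AXp, so $s(\mathcal R,w)$ is also the smallest size of a weak AXp.

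### 2.3 Necessary winners and explanations

Let $\sigma^{\min}_{\mathcal X_i}(c)$ and $\sigma^{\max}_{\mathcal X_i}(c)$ be the least and greatest scores of $c$ over the completions of ballot $i$. If $c$ is locked, both equal its true score. Otherwise they are the weights of the lowest and the highest free position. Their sums over $i$ are $\sigma^{\min}_{\mathcal X}(c)$ and $\sigma^{\max}_{\mathcal X}(c)$.

**Proposition 1** ([1], after [6]). *Candidate $w$ is a necessary winner of $\mathcal X$ if and only if $\sigma^{\min}_{\mathcal X}(w)\ge\sigma^{\max}_{\mathcal X}(c)$ for every rival $c$.*

*Proof.* Sufficiency is immediate. For necessity, fix $c$. A ballot on which both $w$ and $c$ are free has at least two free positions, so $c$ can take the highest while $w$ takes the lowest. A single completion therefore attains both extremes. ∎

The next lemma will be used to show that our upper bounds are tight.

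**Lemma 2.** *Suppose that the weights are strictly decreasing, that a rival $c$ ties with $w$ in $\mathcal R$, and that $\mathcal X\subseteq\mathcal R$ is a weak AXp for $w$. On every ballot, $c$ is locked or its true position is the highest free one, and $w$ is locked or its true position is the lowest free one.*

*Proof.* By Proposition 1,
$$\sigma_{\mathcal R}(w)\ge\sigma^{\min}_{\mathcal X}(w)\ge\sigma^{\max}_{\mathcal X}(c)\ge\sigma_{\mathcal R}(c)=\sigma_{\mathcal R}(w).$$
The first and third inequalities hold ballot by ballot, so they are equalities on every ballot. The claim follows because the weights are distinct. ∎

## 3 Computing short explanations for scoring rules

In this section we bound $s(\mathcal R,w)$ from above in terms of
$$
\tau(\mu)=\min\{t\in\{1,\dots,m-1\}: A_{t+1}\le\mu\}.
$$
This number is well defined because $A_m\le\mu$.

### 3.1 Computing one short explanation

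Algorithm 1 gives each ballot a budget of $t=\tau(\mu)$ entries. It first spends this budget on $w$ and the $t-1$ highest rivals. While some rival can still overtake $w$, the algorithm locks that rival on one more ballot, and pays for it by shortening the locked prefix of that ballot.

> **Algorithm 1: Finding a weak AXp with at most $\tau(\mu)$ entries per ballot**
>
> **Data:** a rank matrix $\mathcal R$, weights $\alpha$, and a winner $w$.
>
> 1. Set $t\leftarrow\tau(\mu)$ and $P_i\leftarrow\emptyset$ for every ballot $i$.
> 2. Let $\mathcal X$ lock, on each ballot $i$, exactly the candidate $w$, the members of $P_i$, and the $t-1-|P_i|$ highest rivals.
> 3. If $\sigma^{\max}_{\mathcal X}(c)\le n\mu$ for every rival $c$, return $\mathcal X$.
> 4. Otherwise choose a rival $c$ with $\sigma^{\max}_{\mathcal X}(c)>n\mu$ and a ballot $i$ on which $c$ is free. Insert $c$ into $P_i$ and go to line 2.

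The ballot required in line 4 exists, since a rival that is locked everywhere has $\sigma^{\max}_{\mathcal X}(c)=\sigma_{\mathcal R}(c)\le n\mu$.

**Example 1.** Consider the Borda rule and the matrices
$$
\mathcal R=\begin{bmatrix}b&w&c&d&e\\ b&w&d&c&e\\ c&w&d&e&b\end{bmatrix},\qquad
\mathcal X=\begin{bmatrix}b&w&\cdot&\cdot&\cdot\\ b&w&\cdot&\cdot&\cdot\\ \cdot&w&\cdot&\cdot&b\end{bmatrix}.
$$
The winner $w$ has 9 points, so $\mu=3=A_3$ and $t=2$. The algorithm starts by locking the first two columns, which allows $b$ to reach 10 points. It then locks $b$ on the third ballot and releases $c$. The result is $\mathcal X$, in which no rival can exceed 8 points.

Shortening a prefix can create new threats to $w$, so the budget might seem liable to run out. We show that at most $t-1$ rivals are ever a threat during the whole run.

**Theorem 3.** *Let $w$ be a winner of $\mathcal R$ under any scoring rule, and let $t=\tau(\mu)$. Algorithm 1 is well defined, stops after at most $n(t-1)$ insertions, and returns a weak AXp with at most $t$ locked entries on each ballot. In particular,*
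$$s(\mathcal R,w)\le n\,\tau(\mu).$$

*Proof.* Let $r_i(c)\in\{1,\dots,m-1\}$ be the rank of $c$ *among the rivals* on ballot $i$. Let $\beta_{i,r}$ be the score of the rival of rank $r$ on that ballot, so that $\beta_{i,1}\ge\dots\ge\beta_{i,m-1}$. The first $t$ rivals and $w$ occupy $t+1$ distinct positions, whose weights sum to at most $(t+1)A_{t+1}\le(t+1)\mu$. Summing over the ballots and subtracting the score of $w$ gives
$$
\sum_{i=1}^n\sum_{r=1}^t\beta_{i,r}\le t\,n\mu. \tag{1}
$$

Put $h_i=t-|P_i|$ and $P=\bigcup_iP_i$. We will prove by induction that $|P|\le t-1$ throughout the run. As long as this holds, every $h_i$ is at least 1 and line 2 is well defined.

Give each rival $c\notin P_i$ the *charge*
$$v_i(c)=\beta_{i,\min\{r_i(c),\,h_i\}}.$$
When $c$ is inserted into $P_i$, its charge on ballot $i$ is frozen at the value it had just before the insertion. Charges have three properties.

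(a) *The members of $P_i$, in order of insertion, have charges $\beta_{i,t},\beta_{i,t-1},\dots,\beta_{i,h_i+1}$.* Just before its insertion $c$ is free, so $r_i(c)\ge h_i$ and its charge is $\beta_{i,h_i}$. The insertion then lowers $h_i$ by one.

(b) *No charge ever decreases.* This holds because $h_i$ never increases.

(c) *We have $v_i(c)\ge\sigma^{\max}_{\mathcal X_i}(c)$.* A charge is always at least the true score $\beta_{i,r_i(c)}$, which settles the case of a locked rival. A free rival has charge $\beta_{i,h_i}$, and every free position is the true position of a rival of rank at least $h_i$.

Call a rival *heavy* if $\sum_iv_i(c)>n\mu$. Our induction hypothesis is that $|P|\le t-1$ and that all members of $P$ are heavy. It holds initially, when $P$ is empty.

Assume the hypothesis, and suppose that there are at least $t$ heavy rivals. Choose a set $B\supseteq P$ of exactly $t$ of them, and fix a ballot $i$. The set $B\setminus P_i$ has $h_i$ members. For $j\le h_i$, its $j$-th highest member has rank at least $j$, and hence charge at most $\beta_{i,j}$. Together with (a), this gives
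$$\sum_{c\in B}v_i(c)\le\sum_{r=1}^t\beta_{i,r}.$$
By (1), the total charge of $B$ is at most $tn\mu$. This is impossible for $t$ heavy rivals.

Hence at most $t-1$ rivals are heavy. The rival $c$ chosen in line 4 is heavy by (c), so $|P\cup\{c\}|\le t-1$. By (b), all members of $P\cup\{c\}$ remain heavy after the insertion. This completes the induction.

Each insertion increases $\sum_i|P_i|$, which is at most $n(t-1)$, so the algorithm stops as claimed. Since $w$ is locked everywhere, $\sigma^{\min}_{\mathcal X}(w)=n\mu$, and the output is a weak AXp by Proposition 1. Ballot $i$ has at most $1+|P_i|+(h_i-1)=t$ locked entries. ∎

For rational weights the algorithm runs in polynomial time. As in [1], its output can be reduced to an AXp by trying to erase each locked entry in turn and applying Proposition 1.

### 3.2 Tightness of the bound

**Theorem 4.** *Let the weights be strictly decreasing, let $1\le t\le m-2$, and let $t+1$ divide $n$. There is a profile $\mathcal R$ with a winner $w$ such that $\tau(\mu)=t$ and every AXp for $w$ has at least $t$ locked entries on each ballot. Thus $s(\mathcal R,w)=nt$. For Borda, such a profile also exists for every even $n$.*

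*Proof.* Rotate $w$ and $t$ fixed rivals cyclically through the first $t+1$ positions, and place the other candidates below them. For Borda and even $n$, one can instead use an order of these $t+1$ candidates and its reverse equally often. In both cases they are tied winners and $\mu=A_{t+1}$. The sequence $(A_j)$ is strictly decreasing, so $\tau(\mu)=t$.

Consider one ballot of an AXp. By Lemma 2, at most one of the $t$ tied rivals is free. By the same lemma, if $w$ is free then position $m$ is locked, and this position holds none of the tied candidates because $m>t+1$. The ballot therefore has at least $(t-1)+1$ locked entries. Theorem 3 gives the matching upper bound. ∎

## 4 Smallest abductive explanations for scoring rules

We now prove two lower bounds. The first depends only on the rule and the number of voters. The second also uses the winner's score.

### 4.1 The minimum over all profiles

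A positive affine transformation of the weights does not change the winners. In this subsection we may therefore normalise them.

**Theorem 5.** *For every scoring rule with $\alpha_1=1$ and $\alpha_m=0$, the minimum of $s(\mathcal R,w)$ over all $n$-voter profiles and their winners equals*
$$
\min\big\{a+(m-1)b\ :\ a,b\in\mathbb Z_{\ge0},\ \ (2-\alpha_2)\,a+\big(1+(m-1)\alpha_{m-1}\big)\,b\ge n\big\}. \tag{2}
$$

*Proof.* A partial matrix with necessary winner $w$ is a weak AXp of each of its completions. We thus seek the least size of such a matrix. Call $\sigma^{\min}_{\mathcal X_i}(w)-\sigma^{\max}_{\mathcal X_i}(c)$ the *margin* of ballot $i$ against $c$. It is at most 1. By Proposition 1, the margins against each rival must have a nonnegative sum. We single out three kinds of ballots.

- An *empty* ballot has margin $-1$ against every rival.
- A *top* ballot locks only $w$, in position 1. Its margin is $1-\alpha_2\ge0$ against every rival.
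- A *$c$-bottom* ballot locks only the rival $c$, in position $m$. Its margin is $\alpha_{m-1}$ against $c$, and $\alpha_{m-1}-1\le0$ against any other rival.

Take a matrix of least size. This size is at most $n$, since $n$ top ballots suffice. So if some ballot has two or more locked entries, another ballot is empty. The margins of these two ballots sum to at most 0 against each rival. We can replace both by top ballots without increasing the size or decreasing any total margin. Repeating this step leaves at most one locked entry per ballot.

Next consider a one-entry ballot that is neither top nor bottom. Either it locks $w$ below position 1, and every rival can score 1, or it locks a rival above position $m$, and $w$ can score 0. Its margins are at most 0, and we replace it by a top ballot.

Finally, let $c_0$ be a rival with the fewest bottom ballots, say $b$. Keep $b$ bottom ballots for each rival and turn the others into top ballots. The total margin against $c_0$ does not decrease, and all rivals now have the same total margin. If there are $a$ top ballots, this margin is
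$$
a(1-\alpha_2)+b\alpha_{m-1}+(m-2)b(\alpha_{m-1}-1)-\big(n-a-(m-1)b\big).
$$
It is nonnegative exactly when $(a,b)$ satisfies the constraint in (2). This proves the lower bound.

Conversely, $(n,0)$ is feasible in (2), so an optimal pair has $a+(m-1)b\le n$. The corresponding top and bottom ballots fit into $n$ rows and make $w$ a necessary winner. ∎

For Borda the constraint reads $\frac m{m-1}a+2b\ge n$. Since $2\le m$, we may take $b=0$, and we recover the value $\lceil n(m-1)/m\rceil=n-\lfloor n/m\rfloor$ of [1]. For $m\ge3$, formula (2) gives $\lceil n/2\rceil$ for plurality, $n$ for $k$-approval with $2\le k\le m-2$, and $n-\lfloor n/m\rfloor$ for veto.

### 4.2 A lower bound from the winner's score

Freeing several rivals on a ballot raises their maximal scores. To measure this effect, put $\varphi(0)=0$ and
$$
\varphi(z)=\min_{1\le a\le m-z+1}\ \sum_{j=a}^{a+z-1}(\alpha_a-\alpha_j)\qquad(z=1,\dots,m-1).
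$$
Let $\check\varphi$ be the lower convex envelope of these values, a continuous piecewise linear function on $[0,m-1]$. Define
$$
\zeta(\mu)=\max\{z\in[0,m-1]:\check\varphi(z)\le m(\mu-A_m)\}.
$$

**Theorem 6.** *For every scoring rule, profile $\mathcal R$ and winner $w$,*
$$s(\mathcal R,w)\ge n\big(m-1-\zeta(\mu)\big).$$

*Proof.* Let $\mathcal X$ be an AXp with $z_i$ free rivals on ballot $i$. If $z_i\ge1$, let their true positions be $f_1<\dots<f_{z_i}$. Each of these rivals can be placed in position $f_1$, and $f_j\ge f_1+j-1$. Hence
$$
\sum_{c\ne w}\big(\sigma^{\max}_{\mathcal X_i}(c)-\sigma_{\mathcal R_i}(c)\big)\ \ge\ \sum_{j=1}^{z_i}(\alpha_{f_1}-\alpha_{f_1+j-1})\ \ge\ \varphi(z_i).
$$
If $z_i=0$, both ends of this chain are zero.

By Proposition 1, the maximal scores of the rivals sum to at most $(m-1)n\mu$. Their true scores sum to $nmA_m-n\mu$. Therefore $\sum_i\varphi(z_i)\le nm(\mu-A_m)$. By Jensen's inequality, the mean $\bar z$ of the $z_i$ satisfies $\check\varphi(\bar z)\le m(\mu-A_m)$, so $\bar z\le\zeta(\mu)$. Since ballot $i$ locks $m-1-z_i$ rivals, the result follows. ∎

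This bound can be nearly attained whatever the distribution of the winner's positions.

**Theorem 7.** *Fix any scoring rule and positions $p_1,\dots,p_r$ whose mean weight $\mu$ is at least $A_m$. There is a profile $\mathcal R$ with $n=r(m-1)$ voters in which $w$ is a winner with mean score $\mu$ and*
$$s(\mathcal R,w)\le n\big(m+1-\zeta(\mu)\big)+(m-1)^2.$$

*Proof.* Write $\zeta=\zeta(\mu)$. There are integers $z',z''\in[0,m-1]$ with $\varphi(z')\le\varphi(z'')$, and $\theta\in[0,1]$, such that
$$\zeta=\theta z'+(1-\theta)z'',\qquad\check\varphi(\zeta)=\theta\varphi(z')+(1-\theta)\varphi(z'').$$
Set $z_k=z'$ for $k\le\lceil\theta r\rceil$ and $z_k=z''$ for the other $k\le r$. Then
$$\sum_k\varphi(z_k)\le rm(\mu-A_m),\qquad\sum_kz_k\ge r\zeta-(m-1).$$

For each $k$, create a block of $m-1$ ballots with $w$ in position $p_k$, and rotate the rivals cyclically through the other positions. Choose $z_k$ consecutive positions attaining $\varphi(z_k)$. On every ballot of the block, free these positions, except for $p_k$ if it is among them.

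Within block $k$, each rival occupies every position other than $p_k$ exactly once. Its maximal score on the block is thus at most $mA_m-\alpha_{p_k}+\varphi(z_k)$. Its maximal total score is at most
$$r(mA_m-\mu)+rm(\mu-A_m)=n\mu.$$
As $w$ is always locked and scores $n\mu$, it is a necessary winner. The number of locked entries is at most $(m-1)\sum_k(m+1-z_k)\le n(m+1-\zeta)+(m-1)^2$. ∎

Repeating the list $p_1,\dots,p_r$ increases $n$ without changing $\mu$. Along this sequence, Theorems 6 and 7 differ by $2+o(1)$ entries per ballot.

## 5 Smallest abductive explanations for Borda

In this section $\alpha_j=m-j$, and $\lambda=m-1-\mu$ is the mean number of candidates ranked above $w$. Note that $0\le\lambda\le(m-1)/2$.

### 5.1 The size of abductive explanations for a given score

**Theorem 8.** *For every profile $\mathcal R$ and Borda winner $w$,*
$$
\max\Big\{n-\Big\lfloor \frac nm\Big\rfloor,\ \ n\lambda,\ \ n\big(m-2-\sqrt{m(m-1-2\lambda)}\big)\Big\}\le s(\mathcal R,w)\le n\max\{1,\lceil2\lambda\rceil\}.
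$$
*The right-hand side is at most three times the left-hand side. In particular, Algorithm 1 gives a polynomial-time 3-approximation of a smallest AXp.*

*Proof.* We have $A_{t+1}=m-1-t/2$, so $\tau(\mu)=\max\{1,\lceil2\lambda\rceil\}$. The upper bound follows from Theorem 3. The first lower bound is the theorem of [1], recovered above from Theorem 5.

For the second lower bound, consider a ballot of an AXp $\mathcal X$ with $k$ locked entries, whose longest locked prefix has length $a$. The quantity $m-1-\sigma^{\max}_{\mathcal X_i}(c)$ is at most $a$ if the rival $c$ is free or belongs to this prefix. There are at most $k-a$ other rivals, and for them it is at most $m-1$. Its sum over the rivals is thus at most $(m-1)a+(k-a)(m-1)=(m-1)k$. On the other hand, by Proposition 1 its sum over the ballots is at least $n\lambda$ for each rival. Hence $(m-1)n\lambda\le(m-1)|\mathcal X|$.

For the third, note that $\varphi(z)=z(z-1)/2$. This polynomial is convex, so it is at most $\check\varphi$ on $[0,m-1]$. Therefore $\zeta=\zeta(\mu)$ satisfies $\zeta(\zeta-1)\le m(m-1-2\lambda)$, and so $\zeta\le1+\sqrt{m(m-1-2\lambda)}$. Now apply Theorem 6.

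It remains to compare the two sides. Let $t=\tau(\mu)$. If $t=1$, the first lower bound is at least $n/2$. If $t=2$, then $m\ge3$ and it is at least $2n/3$. If $t\ge3$, then $n\lambda>n(t-1)/2\ge nt/3$. ∎

For large random elections, the lower bound is about $m$ times that of [1].

**Corollary 9.** *Let the ballots be independent and uniformly random, and let $0<\varepsilon<1$. With probability at least $1-\varepsilon$, every AXp of every Borda winner has size at least*
$$nm\left(1-\frac2m-\Big(\frac{2\ln(m/\varepsilon)}n\Big)^{1/4}\right).$$

*Proof.* By Hoeffding's inequality [5], the mean of $n$ independent variables in $[0,m-1]$ exceeds its expectation by at least $(m-1)u$ with probability at most $e^{-2nu^2}$. Take $u=\sqrt{\ln(m/\varepsilon)/(2n)}$ and apply a union bound over the candidates. With probability at least $1-\varepsilon$, we get $m-1-2\lambda=2\mu-(m-1)\le2mu$. Substitute this into the third lower bound of Theorem 8. ∎

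### 5.2 The range of possible sizes

With many candidates, the bounds of Theorem 8 are both sharp up to $o(nm)$, and every intermediate value occurs to the same precision.

**Theorem 10.** *A point $(x,y)$ is the limit of $\big(\lambda/m,\ s(\mathcal R,w)/(nm)\big)$ along some sequence of Borda elections with $m\to\infty$ if and only if*
$$0\le x\le\tfrac12\qquad\text{and}\qquad1-\sqrt{1-2x}\ \le\ y\ \le\ 2x.$$

*Proof.* Necessity follows by dividing the bounds of Theorem 8 by $nm$. Unanimous profiles give the point $(0,0)$, so assume that $x>0$.

The function $\gamma\mapsto\gamma-\sqrt{\gamma(\gamma-2x)}$ is continuous on $[2x,1]$, with end values $2x$ and $1-\sqrt{1-2x}$. Choose $\gamma$ at which it equals $y$. For large $m$, set
$$q=\lfloor\gamma m\rfloor,\qquad\lambda=\lfloor xm\rfloor-1,\qquad z=\big\lfloor\sqrt{q(q-1-2\lambda)}\big\rfloor,\qquad n=q-1.$$
Then $0\le2\lambda\le q-1$ and $0\le z\le q-1$. Put $w$ in position $\lambda+1$ of every ballot. Rotate $q-1$ *main* rivals cyclically through the rest of the first $q$ positions, and place the remaining candidates below them.

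Lock $w$ and the first $q-z$ positions of each ballot. The true score of $w$ exceeds that of a main rival by
$$\Big(\frac{q(q-1)}2-\lambda\Big)-(q-1)\lambda=\frac{q(q-1-2\lambda)}2\ge\frac{z^2}2.$$
The maximal score of a main rival exceeds its true score by at most $0+1+\dots+(z-1)\le z^2/2$. Any other rival is always free, so on each ballot its maximal score is at most that of every main rival. Thus $w$ is a necessary winner, and $s(\mathcal R,w)\le n(q-z+1)$.

Conversely, the first $q$ columns of any AXp form a weak AXp of the Borda election restricted to $w$ and the main rivals. Indeed, a completion of these columns extends to a completion of the whole matrix by leaving the last $m-q$ candidates in place, and this adds the same constant to all $q$ scores. Theorem 8, applied with $q$ candidates, gives $s(\mathcal R,w)\ge n(q-z-3)$.

Since $\lambda/m\to x$ and $(q-z)/m\to y$, the result follows. ∎

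The ratio of the two boundary curves is $1+\sqrt{1-2x}$, which tends to 2 as $x\to0$. Hence no pair of bounds depending only on $n$, $m$ and the winner's score can replace the factor 3 of Theorem 8 by a constant below 2.

### 5.3 The maximum over all profiles

In an *antagonism* profile, half of the voters submit one order and the other half submit its reverse. The simulations of [1] place this profile among those with the longest explanations. We prove that it attains the maximum.

**Theorem 11.** *Let $m\ge3$. Every Borda winner $w$ of a profile $\mathcal R$ satisfies $s(\mathcal R,w)\le n(m-2)+\lfloor n/2\rfloor$. For even $n$, equality holds in the antagonism profile when $w$ is ranked first by half of the voters.*

*Proof.* Start with $\mathcal X=\mathcal R$. On each ballot where $w$ is not first, free $w$ and the candidate just above it. This changes neither $\sigma^{\min}_{\mathcal X}(w)$ nor the maximal score of any rival. Call $\sigma_{\mathcal R}(w)-\sigma^{\max}_{\mathcal X}(c)$ the *slack* of a rival $c$. It is a nonnegative integer.

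Repeat the following step as long as possible. Choose a fully locked ballot with a rival $c$ of positive slack in some position $j\ge3$, and free positions $j-1$ and $j$. This lowers the slack of $c$ by one, and changes neither the other slacks nor $\sigma^{\min}_{\mathcal X}(w)$. So $\mathcal X$ remains a weak AXp.

Suppose that $f$ steps are made and $u$ ballots remain fully locked. Freeing one entry on each of these $u$ ballots does not change the completions. Hence $s(\mathcal R,w)\le n(m-2)+u$, and it suffices to show that $u\le n/2$.

Assume that $u>n/2$. Since $w$ is first on $u+f$ ballots,
$$\sigma_{\mathcal R}(w)>(m-1)\Big(\frac n2+f\Big). \tag{3}$$
The slacks sum to $m\sigma_{\mathcal R}(w)-nm(m-1)/2-f$, which is positive by (3). Some rival thus has positive slack. As no step is possible, this rival is second on all $u$ fully locked ballots. The other $m-2$ rivals fill positions $3,\dots,m$ of these ballots, so they all have slack zero.

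The mean true score of these $m-2$ rivals is $(m-3)/2$ on each of the $u$ ballots, and at most $(m+1)/2$ on any other ballot. Summing their maximal scores gives
$$
(m-2)\,\sigma_{\mathcal R}(w)\le(m-2)\Big(\frac{n(m+1)}2-2u\Big)+f<(m-2)\frac{n(m-1)}2+f.
$$
This contradicts (3), since $(m-2)(m-1)\ge1$.

In the antagonism profile all candidates tie. By Lemma 2, each ballot of an AXp has at most one free rival, and if $w$ is free as well then that rival is ranked above $w$. Every ballot therefore has at least $m-2$ locked entries, and the $n/2$ ballots that rank $w$ first have at least $m-1$. ∎

## 6 Conclusions and future work

We extended the lower bound of [1] to all scoring rules and complemented it with bounds that follow the winner's score. For Borda, a smallest explanation has size $\Theta(n(1+\lambda))$ on every profile, with absolute constants. Short explanations therefore exist exactly when the winner is ranked near the top on average.

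Two questions remain. Theorem 3 holds for every scoring rule, but we proved its tightness only for strictly decreasing weights, and rules such as $k$-approval may admit better score-dependent bounds. We also do not know whether a smallest AXp for Borda can be computed in polynomial time.
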